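# Intermittently Active Constraints Can Replace Detectability in Full Information and Moving Horizon Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability results for constrained estimators normally assume that the system is detectable. Descriptor systems with zeros on or outside the unit circle fail this assumption, and their Kalman filter is unstable. We determine when inequality constraints that are only intermittently active can take its place. The setting is a time-invariant descriptor system with the usual column rank condition and polyhedral state constraints, whose activity is not known to the estimator. For stationary ergodic activity, the noise gain of the full information estimator is bounded in probability if every group of undetectable modes of equal modulus is blocked by some possible activity pattern. For Markov activity, the gain has a bounded $q$th moment if $\rho^q s(\rho)<1$ for every zero modulus $\rho\ge1$, where $s(\rho)$ is the rate at which those modes survive the active constraints. A moving horizon estimator of fixed length has the same property. When the activity patterns are realizable, as they are for constrained unknown inputs, both conditions are also necessary for every estimator that is exact on noise-free data.

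## 1 Introduction

The ability to impose inequality constraints is the main reason for preferring full information estimation (FIE) or moving horizon estimation (MHE) to a Kalman filter. Yet the constraints contribute nothing to the standard stability proofs. Linear results assume observability or detectability of the unconstrained model [1], [13], [16]. Nonlinear results assume detectability uniformly over all pairs of admissible trajectories [3], [17].

The assumption is restrictive in unknown input estimation, one of the principal uses of descriptor models. There it requires all invariant zeros to be stable [8]; see [6] for a recent treatment. Zeros outside the unit circle can be handled approximately by delaying the estimate [11], and sparsity of the input can restore invertibility from noise-free data [15]. Neither approach tells us what bounds on the input can do for a current estimate in noise.

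Al-Matouq and Vincent [1], building on [5], considered descriptor systems that touch their constraints intermittently. They retained the windows of activity and compressed the remaining data in order to save computation. This study starts from the observation that such windows also carry information that no sensor supplies. While the true state lies on a constraint, every admissible estimate can err to one side only. Enough one-sided restrictions will trap a mode that never appears in the output.

We prove three results for descriptor systems that satisfy the rank condition of [1] and have polyhedral state constraints. The negative statements concern *observers*, meaning estimators that are exact on noise-free data, and they require the activity patterns to be realizable.

1. For stationary ergodic activity, either the noise gain of FIE is bounded in probability, or the gain of every observer grows at least linearly with time (Theorem 1). If all activity patterns can occur, an eigenvector test decides between the two cases (Corollary 2).
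2. For Markov activity, there is an exact threshold for each moment of the gain, including the critical case. Both FIE and a fixed-horizon MHE attain it (Theorem 3).
3. For independent activity, the threshold has a closed form (Theorem 4). Consider a detectable plant whose scalar unknown input lies at each of its two bounds with probability $p$. If the zeros are nonresonant and have largest modulus $\rho\ge1$, the mean square condition is $\rho^2(1-p)<1$ (Corollary 5).

The closest earlier work concerns Kalman filtering with intermittent observations [18]. Its critical arrival probability was found in [12] for nondegenerate systems and in [14] in the presence of eigenvalue cycles. Markov measurement matrices were treated in [10]. Our threshold is a one-sided counterpart of these results, and the role of roots of unity was first identified there. In those works the filter knows when an observation arrives and receives an equation, so a Riccati recursion describes the error. Here the estimator receives only inequalities and is never told which of them are tight.

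Section 2 gives the model and assumptions. Section 3 treats ergodic activity, and Section 4 treats moments and horizon selection. Section 5 works out examples. The proofs are collected in the appendices.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\|z\|_M^2=z^TM^{-1}z$, and $(\cdot)_+$ for the componentwise positive part. The positive constants $c,C$ may change from line to line. They never depend on time, on the trajectory, or on the realized activity.

## 2 The Constrained Estimation Problem for Descriptor Systems

Consider, for $k\ge1$,

$$
Ex_k=Ax_{k-1}+Bu_{k-1}+w_k,\qquad y_k=Hx_k+v_k,\qquad x_0=\bar x_0+w_0, \tag{1}
$$

where $E,A\in\mathbb R^{n_1\times n}$. A trajectory is *admissible* if $x_k\in\mathbb X=\{x:Gx\le g\}$ for all $k\ge0$. An estimator computes $\hat x_T$ from $\bar x_0$, the inputs and $y_1,\dots,y_T$.

Constraint activity is described by a random sequence $(\sigma_k)_{k\in\mathbb Z}$ of labels from a finite set. Each label $i$ has positive probability and lists a possibly empty subset $G_ix\le g_i$ of the constraints. The true state is meant to lie on or near the constraints listed by $\sigma_k$. Any distance from them is counted as noise:

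$$
\nu_0=|w_0|,\qquad \nu_k=|w_k|+|v_k|+|g_{\sigma_k}-G_{\sigma_k}x_k|.
$$

A *pattern* is a finite sequence of labels. It is *possible* if it has positive probability.

### 2.1 Main Assumptions

1. The matrix $[E^T\ H^T]^T$ has full column rank.
2. The process $\sigma$ is stationary and ergodic.
3. *(Realizability; used only in negative statements.)* For every possible pattern $\sigma_1,\dots,\sigma_T$ there is $\eta>0$ with the following property. Any disturbances $w_1,\dots,w_T$ of norm at most $\eta$ drive some admissible trajectory on which, for $1\le k\le T$, the listed constraints are tight and all others have slack at least $\eta$.

Detectability is not assumed. The main special case is a plant with an unknown input in a polyhedron $\mathbb D$ with nonempty interior:

$$
\xi_k=F\xi_{k-1}+Ld_{k-1}+Bu_{k-1}+w_k,\qquad y_k=H_1\xi_k+H_2d_k+v_k,\qquad d_k\in\mathbb D. \tag{2}
$$

Here $x=(\xi,d)$, $E=[I\ 0]$, $A=[F\ L]$ and $H=[H_1\ H_2]$. Whenever (2) is used, we take $H_2$ to have full column rank and each label to list exactly the active set of some point of $\mathbb D$. Assumption 1 then holds. So does Assumption 3, by choosing those points as the values of $d_k$.

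### 2.2 Estimators and Their Gain

Let $\ell_k=\|Ex_k-Ax_{k-1}-Bu_{k-1}\|_Q^2+\|y_k-Hx_k\|_R^2$. The weights $P_0,Q,R$ are arbitrary positive definite matrices.

**Definition (Full information estimator).** The estimate $\hat x_T$ is the last state of the minimizer of

$$
\|x_0-\bar x_0\|_{P_0}^2+\sum_{k=1}^T\ell_k\qquad\text{over }x_0,\dots,x_T\in\mathbb X. \tag{3}
$$

**Definition (Moving horizon estimator).** Fix $N\ge1$ and $\mu>0$. For $T\le N$ use (3). For $T>N$, take the last state of the minimizer of

$$
\mu|x_{T-N}-\hat x_{T-N}|^2+\sum_{k=T-N+1}^T\ell_k\qquad\text{over }x_{T-N},\dots,x_T\in\mathbb X, \tag{4}
$$

where $\hat x_{T-N}$ is the estimate issued at time $T-N$.

Both problems are strictly convex by Assumption 1. Neither involves $\sigma$.

**Definition (Observer and gain).** An estimator is an *observer* if $\hat x_T=x_T$ on every admissible trajectory with all $w_k$ and $v_k$ zero. The *gain* $\mathcal G_T\in[0,\infty]$ of an estimator is the least constant such that

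$$
|\hat x_T-x_T|\le \mathcal G_T\max_{0\le k\le T}\nu_k
$$

on all admissible trajectories. It is a function of $\sigma_1,\dots,\sigma_T$.

The descriptor Kalman filter, (3) and (4) are all observers.

**Definition ($q$-stability).** Let $q>0$. An estimator is *$q$-stable* if there are $\lambda<1$ and nonnegative functions $K_{T,k}$ of $\sigma$ such that, on all admissible trajectories,

$$
|\hat x_T-x_T|\le\sum_{k=0}^TK_{T,k}\,\nu_k,\qquad \mathbb E K_{T,k}^q\le C\lambda^{T-k}. \tag{5}
$$

Since $\mathcal G_T\le\sum_kK_{T,k}$, this implies $\sup_T\mathbb E\mathcal G_T^q<\infty$. Bounded noise may depend on $\sigma$ in any way. If $\nu$ is independent of $\sigma$, then (5) also gives $\mathbb E|\hat x_T-x_T|^q\le C\sup_k\mathbb E\nu_k^q$, which covers Gaussian noise.

## 3 Full Information Estimation without Detectability

Call $z\in\mathbb C\setminus\{0\}$ a *zero* if $(zE-A)e=0$ and $He=0$ for some $e\ne0$. Every such vector satisfies $Ze=ze$, where

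$$
Z=(E^TE+H^TH)^{-1}E^TA .
$$

Let $V_\rho$ be the real span of the real and imaginary parts of these vectors, taken over all zeros with $|z|=\rho$. On $V_\rho$ the map $Z/\rho$ is an isometry for a suitable inner product, so

$$
c\rho^k|e|\le|Z^ke|\le C\rho^k|e|,\qquad e\in V_\rho. \tag{6}
$$

Let $\mathcal P$ be the finite set of zero moduli $\rho\ge1$. The system is detectable exactly when $\mathcal P$ is empty.

A vector $e$ *survives* the pattern $(i_1,\dots,i_N)$ if $G_{i_k}Z^ke\le0$ for $k=1,\dots,N$. The pattern *blocks* $V_\rho$ if no nonzero vector of $V_\rho$ survives it. For a given pattern this can be checked by linear programming.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If for each $\rho\in\mathcal P$ some possible pattern blocks $V_\rho$, then the gain of FIE is bounded in probability:*

$$
\lim_{t\to\infty}\ \sup_T\ \mathbb P(\mathcal G_T>t)=0.
$$

*(b) Otherwise, under Assumption 3, every observer has $\mathcal G_T\ge cT$ almost surely for every $T$.*

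*Proof.* See Appendix C. ∎

The condition involves only eigenvectors, one modulus at a time. Jordan chains and mixtures of different moduli need no separate test, although the set of survivors is a cone and does not split along the modes.

**Corollary 2.** *Let Assumptions 1 and 2 hold and let every pattern be possible. Let $G_*$ collect the rows of $G$ listed by at least one label. The condition of Theorem 1(a) holds if and only if both of the following hold.*

*(i) No complex $e\ne0$ and $|z|\ge1$ satisfy $(zE-A)e=0$, $He=0$, $G_*e=0$.*

*(ii) No real $e\ne0$ and real $z\ge1$ satisfy $(zE-A)e=0$, $He=0$, $G_*e\le0$.*

*In particular, it holds for (2), wherever the zeros lie, if $\mathbb D$ is bounded, each inequality of $\mathbb D$ is listed by some label, and $(F,H_1)$ is detectable.*

*Proof.* See Appendix D. ∎

Conditions (i) and (ii) are estimation analogues of the tests for controllability with positive controls [4], [7].

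## 4 Moment Stability and Moving Horizon Estimation

### 4.1 The Stability Threshold

Between blocking patterns an unstable mode grows exponentially, so the gain can have a heavy tail. In this section $\sigma$ is a stationary irreducible Markov chain, and $\mathbb P_i,\mathbb E_i$ denote conditioning on $\sigma_0=i$. Define

$$
s_N(\rho)=\max_{0\ne e\in V_\rho}\ \max_i\ \mathbb P_i(e\text{ survives }\sigma_1,\dots,\sigma_N),\qquad s(\rho)=\lim_{N\to\infty}s_N(\rho)^{1/N}.
$$

The Markov property and the invariance of $V_\rho$ make $s_N(\rho)$ submultiplicative. Hence the *survival rate* $s(\rho)$ exists, and $s_N(\rho)\ge s(\rho)^N$.

**Theorem 3.** *Let Assumption 1 hold, let $\sigma$ be such a chain, and let $q>0$. Consider the following statements.*

*(a) $\rho^q s(\rho)<1$ for every $\rho\in\mathcal P$.*

*(b) FIE is $q$-stable.*

*(c) For every sufficiently large $N$, the MHE (4) is $q$-stable for all sufficiently small $\mu>0$.*

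*(d) Some observer has $\sup_T\mathbb E\mathcal G_T^q<\infty$.*

*Then (a) implies (b) and (c), and each of these implies (d). Under Assumption 3 all four are equivalent.*

*Proof.* See Appendix C. ∎

Under these assumptions FIE therefore succeeds whenever any observer does. It needs no discounting, no tuning and no knowledge of the chain.

### 4.2 Evaluating the Threshold

**Theorem 4.** *Let Assumption 1 hold and let the labels be independent and identically distributed. Put $\pi(e)=\mathbb P(G_{\sigma_1}e\le0)$. Let $\mathbb T_\rho$ be the compact group obtained by closing the powers of $(Z/\rho)|_{V_\rho}$, with Haar probability measure $dt$. Then*

$$
s(\rho)=\max_{0\ne e\in V_\rho}\ \exp\int_{\mathbb T_\rho}\log\pi(te)\,dt. \tag{7}
$$

**Corollary 5.** *In (2), let $\mathbb D=[-1,1]$ and let $(F,H_1)$ be detectable. Let the labels "upper", "lower" and "free" be drawn independently with probabilities $p,p,1-2p$. Suppose that $\mathcal P\neq\emptyset$ and that no ratio of two distinct zeros of modulus at least one is a root of unity. Then the statements of Theorem 3 hold if and only if*

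$$
\rho_{\max}^q(1-p)<1,\qquad \rho_{\max}=\max\mathcal P .
$$

*If $p\le1/3$ and $\rho_{\max}^q(1-p)>1$, then every estimator, whether or not it is an observer, has $\sup_T\mathbb E\mathcal G_T^q=\infty$.*

When the mean square condition fails, the error can still vanish with the noise, at a slower rate. Let $\mathcal E_T(\varepsilon)$ be the supremum of $|\hat x_T-x_T|$ over admissible trajectories with all $\nu_k\le\varepsilon$.

**Corollary 6.** *Consider (2) under the conditions in the last sentence of Corollary 2, with a Markov chain whose transition probabilities are all positive. Suppose that some zero has modulus greater than one and that*

$$
q^*:=\min_{\rho\in\mathcal P,\ \rho>1}\frac{\log(1/s(\rho))}{\log\rho}\le2 .
$$

*Then $q^*>0$. For small $\varepsilon$, FIE satisfies $\sup_T\mathbb E\,\mathcal E_T(\varepsilon)^2\le C_q\varepsilon^q$ for each $0<q<q^*$, while every observer satisfies $\sup_T\mathbb E\,\mathcal E_T(\varepsilon)^2\ge c\,\varepsilon^{q^*}$.*

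*Proofs.* See Appendix D. ∎

### 4.3 Horizon Length Selection

In [1] the horizon is selected from the coupling between remote states of the unconstrained problem. The quantity needed here includes the constraints. Call $e_j,\dots,e_k$ a *hidden trajectory* if

$$
Ee_l=Ae_{l-1},\qquad He_l=0,\qquad G_{\sigma_l}e_l\le0\qquad(j<l\le k). \tag{8}
$$

Define

$$
\Gamma(j,k)=\max\{|e_k|:\ e\text{ hidden},\ |e_j|\le1\},\qquad a_N=\max_i\mathbb E_i\,\Gamma(0,N)^q .
$$

Hidden trajectories satisfy $e_l=Ze_{l-1}$, so $\Gamma(j,k)\le|Z|^{k-j}$. Also $\Gamma(j,l)\le\Gamma(j,k)\Gamma(k,l)$, so $a_N$ is submultiplicative.

Appendix C shows that **every horizon with $a_N<1$ makes (4) $q$-stable for small $\mu$**. Such a horizon exists exactly under condition (a) of Theorem 3.

The choice of arrival cost matters. Using the unconstrained Kalman arrival cost, as in Algorithm I of [1], amounts to minimizing (3) with constraints only at times $T-N,\dots,T$. This is safe for the detectable systems considered there. Without detectability it is not.

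**Proposition 7.** *Let Assumptions 1–3 hold with $\mathcal P\ne\emptyset$. Suppose that with positive probability $N+1$ consecutive labels list no constraint. Then MHE with horizon $N$ and the unconstrained Kalman arrival cost has a gain that is not bounded in probability.*

*Proof.* See Appendix D. ∎

## 5 Example

Consider the stable plant

$$
\xi_k=0.5\,\xi_{k-1}-0.6\,d_{k-1}+w_k,\qquad y_k=\xi_k+d_k+v_k,\qquad |d_k|\le1.
$$

It has a zero at $1.1$, and the error of its descriptor Kalman filter grows like $1.1^T$.

Suppose first that the labels are independent and each bound is active with probability $p$. By Corollary 5, constrained FIE is mean square stable exactly when

$$
p>1-1.1^{-2}\approx0.174.
$$

For $p=0.1$ it is not, but Corollary 6 shows that its worst-case mean square error still vanishes with exponent $q^*\approx1.105$.

Suppose next that activity comes in windows. The input cycles through four phases, upper, free, lower and free, with geometric durations of mean $m_a$ at a bound and $m_f$ between bounds. The hidden mode survives as long as the chain avoids one particular bound. Deleting that phase leaves a triangular transition matrix, so

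$$
s(1.1)=1-\frac1{\max(m_a,m_f)}.
$$

Mean square stability holds exactly when $\max(m_a,m_f)<1/(1-1.1^{-2})\approx5.76$. For a zero at $1.01$ the limit is about $50.8$. For a zero at $1$, any finite means suffice.

Table 1 evaluates (7) for other plants (2) with $(F,H_1)$ detectable and a scalar input. The labels are independent, and the upper and lower bounds are active with probabilities $p_+$ and $p_-$.

| Zeros of modulus $\rho\ge1$ | $s(\rho)$ |
|---|---|
| $\rho$ | $1-\min(p_+,p_-)$ |
| $-\rho$ | $[(1-p_+)(1-p_-)]^{1/2}$ |
| $\rho e^{\pm\mathrm i\theta}$, $\theta/\pi$ irrational | $[(1-p_+)(1-p_-)]^{1/2}$ |
| $\pm\mathrm i\rho$ | $[(1-p_+)(1-p_-)]^{1/4}$ |

*Table 1. Survival rates for a scalar unknown input.*

A lower bound alone can thus compensate for a negative or an oscillating zero, but not for a positive real one.

## 6 Conclusion

Intermittently active constraints can make an undetectable descriptor system estimable. Under the rank condition and realizable activity, we found the exact condition for ergodic activity and the exact moment threshold for Markov activity, within the class of observers. Ordinary full information estimation meets both. A fixed horizon suffices in the Markov case when the arrival cost is centred on the estimator's own earlier estimate.

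Constraints that couple successive states are not covered, and neither are systems with more unknown inputs than outputs. The threshold for estimators that are not observers remains open beyond the case in Corollary 5.

## Appendix A. Pathwise Error Bounds

**Lemma A.1.** *For each $N$ there is $C$ such that every sequence $e_j,\dots,e_k$ with $k-j\le N$ satisfies*

$$
|e_k|\le\Gamma(j,k)|e_j|+C\sum_{l=j+1}^k\big(|Ee_l-Ae_{l-1}|+|He_l|+|(G_{\sigma_l}e_l)_+|\big).
$$

*Proof.* Hoffman's theorem [9] states that the distance to the nonempty solution set of a fixed finite system of linear equations and inequalities is at most a constant times the violation. Apply it to (8). It gives a hidden trajectory $e'$ whose distance from $e$ is at most a constant times the displayed sum. Now use $|e'_k|\le\Gamma(j,k)|e'_j|$. There are finitely many patterns of length at most $N$, so the constant is uniform. ∎

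Let $x$ be the true trajectory and $x+e$ an admissible candidate. Put

$$
p_k=\begin{bmatrix}Q^{-1/2}(Ee_k-Ae_{k-1})\\R^{-1/2}He_k\end{bmatrix},\qquad
\omega_k=\begin{bmatrix}Q^{-1/2}w_k\\-R^{-1/2}v_k\end{bmatrix},
$$

together with $p_0=P_0^{-1/2}e_0$ and $\omega_0=P_0^{-1/2}w_0$. The cost (3) of $x+e$ is $\sum_k|p_k+\omega_k|^2$. Admissibility gives $|(G_{\sigma_k}e_k)_+|\le\nu_k$, so Lemma A.1 yields

$$
|e_k|\le\Gamma(j,k)|e_j|+C\sum_{l=j+1}^k(|p_l|+\nu_l),\qquad k-j\le N. \tag{9}
$$

The next lemma uses a weighted test function, in the manner of Agmon's decay estimates [2]. The weight is made to vary slowly wherever the constraints have recently given little information.

**Lemma A.2.** *For each $N$ there are $\alpha\in(0,1/2]$ and $C$ with the following property. Let $0=t_0<\dots<t_M=T$ have gaps at most $N$. Put $I_0=\{0\}$, $I_m=\{t_{m-1}+1,\dots,t_m\}$ and*

$$
b_0=1,\qquad b_m=1+2\Gamma(t_{m-1},t_m)b_{m-1},\qquad \psi_m=\prod_{l=m}^{M-1}\Big(1-\frac{\alpha}{b_l}\Big).
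$$

*Then the FIE error satisfies*

$$
|\hat x_T-x_T|\le C\,b_M\sum_{m=0}^M\psi_m^{1/2}\sum_{k\in I_m}\nu_k. \tag{10}
$$

*Proof.* Let $x+e$ minimize (3), and put $r_m^2=\sum_{k\in I_m}(|p_k|^2+\nu_k^2)$. By (9),

$$
|e_0|\le Cr_0,\qquad |e_{t_m}|\le\Gamma(t_{m-1},t_m)|e_{t_{m-1}}|+Cr_m.
$$

Induction gives $|e_{t_m}|\le Cb_m\max_{l\le m}2^{l-m}r_l$, and hence

$$
|e_{t_m}|^2\le Cb_m^2\sum_{l\le m}4^{l-m}r_l^2. \tag{11}
$$

Set $\varphi_k=\psi_m$ for $k\in I_m$. For $0\le\theta\le1$, the point $x_k+(1-\theta\varphi_k)e_k$ lies between two points of $\mathbb X$ and is therefore in $\mathbb X$. Differentiating the cost at $\theta=0$ gives

$$
\sum_k\varphi_k\langle p_k+\omega_k,\ p_k+h_k\rangle\le0.
$$

Here $h_k=0$ except at $k=t_m+1$ with $m<M$, where $h_k=(\alpha/b_m)(Q^{-1/2}Ae_{t_m},\,0)$. The identity

$$
2\langle p+\omega,p+h\rangle=|p|^2-|\omega|^2-|h|^2+|p+\omega+h|^2
$$

then yields

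$$
\sum_k\varphi_k|p_k|^2\le\sum_k\varphi_k\big(|\omega_k|^2+|h_k|^2\big). \tag{12}
$$

Since $\alpha/b_l\le1/2$, we have $\psi_{m+1}\le2^{m+1-l}\psi_l$ for $l\le m$. With (11), this gives

$$
\sum_k\varphi_k|h_k|^2\le C\alpha^2\sum_{m<M}\psi_{m+1}\sum_{l\le m}4^{l-m}r_l^2\le C'\alpha^2\sum_l\psi_lr_l^2,
$$

where $C'$ does not depend on $\alpha$. Choose $\alpha$ with $C'\alpha^2\le1/2$. Absorbing this term in (12) gives

$$
\sum_l\psi_lr_l^2\le C\sum_k\varphi_k\nu_k^2.
$$

Finally $4^{l-M}\le\psi_l$, so (11) gives $|e_T|^2\le Cb_M^2\sum_k\varphi_k\nu_k^2$. This implies (10). ∎

**Lemma A.3.** *Under Assumption 3, every observer satisfies $\mathcal G_T\ge c\sum_{j=0}^{T-1}\Gamma(j,T)$ on every possible pattern.*

*Proof.* For each $j<T$ choose a hidden trajectory $e^j$ attaining $\Gamma(j,T)$. Redefine it to be zero at all times $k\le j$. It then satisfies (8) at all times $1,\dots,T$, except that the dynamic equation at time $j+1$ has a residual of norm at most $|A|$.

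Among the $2n$ choices of a coordinate and a sign, one carries at least a fraction $1/(2n)$ of the total $\ell_1$ norm of the vectors $e^j_T$. Hence some index set $J$ satisfies

$$
\Big|\sum_{j\in J}e^j_T\Big|\ge\frac1{2n}\sum_{j<T}\Gamma(j,T).
$$

Put $e=\varepsilon\sum_{j\in J}e^j$ and $w_k=-(Ee_k-Ae_{k-1})$, so that $|w_k|\le\varepsilon|A|$. Let $x$ be the trajectory supplied by Assumption 3 for these disturbances, with $v=0$ and $\bar x_0=x_0$. Then $\max_k\nu_k\le\varepsilon|A|$.

For small $\varepsilon$, the trajectory $x+e$ is admissible. It is noise-free and produces the same data as $x$. An observer must therefore return $x_T+e_T$. ∎

## Appendix B. Growth of Hidden Trajectories

Ignore the inequalities in (8), and let $\mathcal V_N$ be the subspace of initial vectors from which the equations can be solved for $N$ steps. These subspaces decrease, and $\mathcal V_{N+1}=\mathcal V_1\cap Z^{-1}\mathcal V_N$. They are therefore constant for $N\ge n$, and $\mathcal V_n$ is $Z$-invariant.

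Put $\mathcal W=Z^n\mathcal V_n$. On $\mathcal W$ the map $Z$ is invertible, and its eigenvectors are exactly those that define the spaces $V_\rho$. Let $\Gamma_{\mathcal W}$ be defined like $\Gamma$, with the initial vector restricted to $\mathcal W$. A hidden trajectory lies in $\mathcal W$ after $n$ steps, so

$$
\Gamma(0,n+N)\le C\,\Gamma_{\mathcal W}(n,n+N). \tag{13}
$$

If $\mathcal W=\{0\}$, then $\Gamma(0,N)=0$ for $N\ge n$, and Lemmas B.2 and B.3 are immediate. Assume otherwise. On the unit sphere of $\mathcal W$ define $\tau e=Ze/|Ze|$. Let $\mathcal R$ be the union of the unit spheres of all the $V_\rho$, including those with $\rho<1$.

**Lemma B.1.** *For every open set $U\supset\mathcal R$ and every $m\ge1$,*

$$
\sup_e\ \#\{0\le l<M:\ \tau^{lm}e\notin U\}=o(M).
$$

*Proof.* Fix $e\neq0$. In the Jordan expansion of $Z^ke$, take the largest modulus $\rho$ that occurs and the largest polynomial degree $d$ at that modulus. Then

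$$
Z^ke=k^d\rho^k\big((Z/\rho)^kv+o(1)\big)\qquad\text{for some }0\ne v\in V_\rho.
$$

Thus every orbit of $\tau$ approaches the compact set $\mathcal R$ and eventually stays in $U$. By bounded convergence, every $\tau^m$-invariant probability measure gives zero mass to the closed set $U^c$.

If the claim failed, there would be longer and longer orbit segments spending a fixed fraction of their time in $U^c$. A weak limit of their empirical measures would be $\tau^m$-invariant and would give $U^c$ positive mass. This is a contradiction. ∎

The last step is the standard argument for semi-uniform ergodic theorems [19].

**Lemma B.2.** *Under the hypotheses of Theorem 1(a), some $N$ satisfies $\mathbb E\log\Gamma(0,N)<-\log2$, where the value $-\infty$ is allowed.*

*Proof.* Choose $\theta\in(0,1)$ larger than all zero moduli below one. Put $\Lambda=\max(1,|Z|)$ and choose $\eta>0$ with $\theta(\Lambda/\theta)^{\eta}<1$.

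Call a block of $m$ labels *good* if it contains a blocking pattern for every $\rho\in\mathcal P$. By ergodicity, a block is good with probability at least $1-\eta$ when $m$ is large. By (6) we may also require $|Z^me|<\theta^m$ for all unit $e\in V_\rho$ with $\rho<1$.

On a good block, each $e\in\mathcal R$ either strictly violates a listed constraint or satisfies $|Z^me|<\theta^m$. Both conditions are open, and there are finitely many good blocks. The same alternative therefore holds on one open set $U\supset\mathcal R$.

Consider $M$ consecutive blocks, of which $B_M$ are not good. A surviving vector contracts by $\theta^m$ on each good block that it enters with direction in $U$. On any other block it grows by at most $\Lambda^m$. Lemma B.1 gives

$$
\Gamma_{\mathcal W}(0,mM)\le\theta^{mM}(\Lambda/\theta)^{m(B_M+o(M))},
$$

with a deterministic $o(M)$. Since $\mathbb EB_M\le\eta M$, the expected logarithm tends to $-\infty$. Now apply (13) and stationarity. ∎

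**Lemma B.3.** *For Markov activity,*

$$
\lim_{N\to\infty}a_N^{1/N}=\gamma:=\max_\rho\rho^qs(\rho),
$$

*where the maximum is over all zero moduli and is $0$ if there are none.*

*Proof.* By (6), $a_N\ge c\rho^{qN}s_N(\rho)$. This gives the lower bound.

For the upper bound, define on the unit sphere of $\mathcal W$

$$
f_N(e)=|Z^Ne|^q\max_i\mathbb P_i(e\text{ survives }\sigma_1,\dots,\sigma_N).
$$

Let $G$ have $n_c$ rows. The signs of the $n_cN$ components of $GZe,\dots,GZ^Ne$ divide the sphere into at most $(2n_cN+1)^n$ classes, by the usual count of faces of a hyperplane arrangement. Vectors in one class survive the same patterns. Summing over the classes gives

$$
\mathbb E\,\Gamma_{\mathcal W}(0,N)^q\le(2n_cN+1)^n\sup_ef_N(e). \tag{14}
$$

Thus allowing the surviving vector to depend on the pattern costs only a polynomial factor.

The survivors of each pattern form a closed set, so $f_N$ is upper semicontinuous. The Markov property gives

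$$
f_{N+m}(e)\le f_N(e)\,f_m(\tau^Ne).
$$

Fix $\theta>\gamma$. By (6) and the definition of $s(\rho)$, there is $m$ with $f_m<\theta^m$ on $\mathcal R$. Apply Lemma B.1 to the open set $U=\{f_m<\theta^m\}$. Since $f_1,\dots,f_m$ are bounded, splitting $N$ steps into blocks of length $m$ gives

$$
\sup_ef_N(e)\le\theta^N\exp(o(N)).
$$

Finally, $a_N\le C\,\mathbb E\Gamma(0,N)^q$ because every label has positive probability. Combine this with (13) and (14), and let $\theta\downarrow\gamma$. ∎

## Appendix C. Proofs of Theorems 1 and 3

**Proof of Theorem 1(a).** By stationarity we may place the estimation interval at $[-T,0]$. It then suffices to bound the gain by an almost surely finite random variable that does not depend on $T$.

Take $N$ from Lemma B.2. For each phase $r\in\{0,\dots,N-1\}$ put

$$
\Gamma_m^r=\Gamma\big((m-1)N-r,\ mN-r\big).
$$

The variables $\log\Gamma^r_m$ are stationary in $m$ and bounded above. By the ergodic theorem their backward averages converge almost surely, possibly to $-\infty$. Since $\sigma$ is ergodic, the mean of these $N$ limits is $\mathbb E\log\Gamma(0,N)$. Almost surely, then, some phase has a limit below $-\log2$.

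Fix $r$ and work on the event that it is such a phase. This event is invariant under a shift by $N$. On it, the stationary sequence

$$
b_m^*=1+\sum_{j\ge1}2^j\,\Gamma_m^r\cdots\Gamma_{m-j+1}^r
$$

is finite and satisfies $b_m^*=1+2\Gamma_m^rb_{m-1}^*$. By the ergodic theorem again, the backward averages of $1/b_m^*$ have a positive limit almost surely on this event.

Apply Lemma A.2 with the grid points $mN-r$ in $[-T,0]$ and the two endpoints. The incomplete first block costs a constant factor, so by induction the coefficient $b$ at grid point $mN-r$ is at most $Cb_m^*$. The incomplete last block costs another constant factor. Hence the gain is at most

$$
Cb_0^*\Big(1+\sum_{l\le0}\exp\Big(-c\sum_{m=l}^{0}\frac1{b_m^*}\Big)\Big).
$$

This is finite and does not depend on $T$. ∎

**Proof of Theorem 1(b).** For some $\rho\ge1$, every possible pattern has a nonzero survivor in $V_\rho$. By (6), $\Gamma(j,T)\ge c$ almost surely for every $j<T$. Apply Lemma A.3. ∎

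**Proof of Theorem 3.** Moduli below one always satisfy $\rho^qs(\rho)<1$. By Lemma B.3 and submultiplicativity, (a) is therefore equivalent to $a_N\to0$, and also to $a_N<1$ for some $N$. We noted after (5) that (b) and (c) each imply (d).

*(a) implies (b).* Choose $N$ with $4^qa_N\le1/2$. In Lemma A.2, let all blocks except possibly the first have length $N$. Then $b_1\le C$, and for $m\ge1$,

$$
\mathbb E\big[b_{m+1}^q\,\big|\,\sigma_k,\ k\le t_m\big]\le2^q+\tfrac12b_m^q. \tag{15}
$$

In particular $\mathbb Eb_m^q\le C$. We claim that there are $\kappa>0$ and $\lambda<1$ with

$$
(1-\alpha/b)^{q/2}\big(\tfrac12b^q+2^q+\kappa\big)\le\lambda(b^q+\kappa)\qquad\text{for all }b\ge1. \tag{16}
$$

If $b^q\le2^{q+2}$, the first factor is at most some $\theta<1$. The left side is then at most $\theta(1+2^q/\kappa)(b^q+\kappa)$, and we fix $\kappa$ so that $\theta(1+2^q/\kappa)<1$. If $b^q>2^{q+2}$, the left side is at most

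$$
\tfrac34b^q+\kappa\le\frac{3/4+\kappa}{1+\kappa}\,(b^q+\kappa).
$$

This proves (16).

Successive conditioning with (15) and (16) gives, for $1\le m\le M$,

$$
\mathbb E\big[b_M^q\,\psi_m^{q/2}\big]\le\lambda^{M-m}\,\mathbb E[b_m^q+\kappa]\le C\lambda^{M-m}.
$$

The case $m=0$ follows from $\psi_0\le\psi_1$. Thus (10) has the form (5), with $K_{T,k}=Cb_M\psi_m^{1/2}$ for $k\in I_m$.

*(a) implies (c).* Take any $N$ with $a_N<1$. Let $x+e$ minimize (4), and put $\bar e=\hat x_{T-N}-x_{T-N}$. The true trajectory is feasible for (4). Differentiating the cost toward it gives, as in (12) with $\varphi\equiv1$,

$$
\mu|e_{T-N}|^2+\sum_k|p_k|^2\le\mu|\bar e|^2+\sum_k|\omega_k|^2,
$$

where the sums run over $T-N<k\le T$. Substitution in (9) yields

$$
|\hat x_T-x_T|\le\big(\Gamma(T-N,T)+C_N\sqrt\mu\big)\,|\hat x_{T-N}-x_{T-N}|+C_{N,\mu}\sum_k\nu_k. \tag{17}
$$

For small $\mu$ we have $\max_i\mathbb E_i(\Gamma(0,N)+C_N\sqrt\mu)^q<1$. Iterate (17) back to a time at most $N$, where (10) applies with bounded coefficients. By the Markov property, the $q$th moments of the resulting products decay geometrically. This is (5).

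*(d) implies (a).* By Lemma A.3, stationarity and monotone convergence, the sum $S=\sum_{N\ge1}\Gamma(-N,0)$ satisfies $\mathbb ES^q<\infty$. Its terms tend to zero almost surely and are bounded by $S$. Dominated convergence gives $\mathbb E\Gamma(-N,0)^q\to0$, and hence $a_N\to0$. ∎

## Appendix D. Proofs of the Remaining Results

**Proof of Corollary 2.** If (i) or (ii) fails, the offending vector, or its real or imaginary part, is a nonzero survivor of every pattern.

Conversely, assume (i) and (ii). Fix $\rho\in\mathcal P$ and put $O=(Z/\rho)|_{V_\rho}$. Suppose that $0\ne e\in V_\rho$ satisfies $G_*O^ke\le0$ for all $k\ge1$. The Cesàro limit $\bar e$ of $O^ke$ satisfies $O\bar e=\bar e$ and $G_*\bar e\le0$, so $\bar e=0$ by (ii). The sequence $G_*O^ke$ is then almost periodic, nonpositive and of mean zero, so it vanishes. The complex span of the orbit thus contains an eigenvector annihilated by $G_*$, contradicting (i).

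Every unit vector of $V_\rho$ therefore strictly violates some listed row at some time. By compactness, finitely many pairs of a row and a time suffice, with a uniform margin. Since $O^r$ comes arbitrarily close to the identity for arbitrarily large $r$, these times can be moved so that they are distinct. A pattern that lists each row at its time blocks $V_\rho$.

For (2) with $\mathbb D$ bounded and every inequality listed, either of $G_*e=0$ and $G_*e\le0$ forces the input component of $e$ to vanish. Detectability of $(F,H_1)$ then gives $e=0$. ∎

**Proof of Theorem 4.** Work on the unit sphere of an inner product preserved by $O=(Z/\rho)|_{V_\rho}$. Independence gives

$$
\log s_N(\rho)=\max_e\sum_{k=1}^N\log\pi(O^ke).
$$

Averaging over the starting points $te$, $t\in\mathbb T_\rho$, proves "$\ge$" in (7).

The function $\log\pi$ is upper semicontinuous, so there are continuous functions $h_j\downarrow\log\pi$. By equidistribution and equicontinuity, the time averages of $h_j$ converge uniformly to the continuous function $\bar h_j(e)=\int h_j(te)\,dt$. Hence $\log s(\rho)\le\max\bar h_j$ for every $j$. By monotone convergence, $\bar h_j(e)\downarrow\int\log\pi(te)\,dt$. On a compact set, the maxima of a decreasing sequence of continuous functions converge to the maximum of the limit. This proves "$\le$". ∎

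**Proof of Corollary 5.** Here $\pi(e)=1-p$ whenever the input component of $e$ is nonzero. Let $\rho\in\mathcal P$ and $0\ne e\in V_\rho$. The input component of $O^ke$ has the form $\sum_{|z|=\rho}c_z(z/\rho)^k$, and detectability of $(F,H_1)$ ensures that some $c_z\ne0$.

Suppose that the input component of $te$ vanishes on a subset of $\mathbb T_\rho$ of positive measure. By analyticity it vanishes on a connected component of $\mathbb T_\rho$. That component contains $O^k$ for all $k$ in an arithmetic progression, of step $m$ say. The numbers $z^m$ are distinct by hypothesis, so a Vandermonde argument gives $c_z=0$ for all $z$. This is a contradiction. Hence (7) gives $s(\rho)=1-p$, and Theorem 3 applies.

For the last statement, take a unit $e\in V_{\rho_{\max}}$ and put $e_k=\varepsilon Z^ke$ for $k\le T$, with $\varepsilon$ small. Let $\delta_k$ be its input component. Couple two label sequences independently over time. When $\delta_k\ge0$ use the following table, and when $\delta_k<0$ use its mirror image.

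| $(\sigma_k,\sigma_k')$ | Probability | $d_k$ |
|---|---|---|
| (lower, free) | $p$ | $-1$ |
| (free, upper) | $p$ | $1-\delta_k$ |
| (free, free) | $1-3p$ | $0$ |
| (upper, lower) | $p$ | not used |

Both sequences have the required law. With probability $(1-p)^T$ the last row never occurs. In that case let $x$ be a noise-free trajectory with the tabulated inputs and $d_0=0$.

The trajectories $x$ and $x+e$ are admissible and produce the same data. They meet the constraints listed by $\sigma$ and $\sigma'$ respectively, and both have $\max_k\nu_k\le\varepsilon$. Any estimator therefore satisfies

$$
\mathcal G_T(\sigma)+\mathcal G_T(\sigma')\ge|Z^Te|
$$

on this event. It follows that $\mathbb E\mathcal G_T^q\ge c\,[\rho_{\max}^q(1-p)]^T$. ∎

**Proof of Corollary 6.** By Corollary 2, each $V_\rho$ with $\rho\in\mathcal P$ has a blocking pattern. That pattern has positive probability from every label, so $s(\rho)<1$. Hence $q^*>0$, and Theorem 3(a) holds for $0<q<q^*$.

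We next show that the FIE error is bounded for $\varepsilon\le1$. The input error is bounded because $\mathbb D$ is. By detectability choose $K$ with $(I-KH_1)F$ Schur stable. The error $\tilde\xi$ in the plant state satisfies

$$
\tilde\xi_k=(I-KH_1)F\tilde\xi_{k-1}+O(1+|p_k|).
$$

On blocks of a sufficiently large fixed length, (9) thus holds with $\Gamma$ replaced by $1/4$ and $\nu_k$ by $\nu_k+1$. On a shorter first block it holds with a constant in place of $\Gamma$. The proof of Lemma A.2 now applies with bounded $b_m$ and gives $\mathcal E_T(\varepsilon)\le C$. Therefore

$$
\mathcal E_T(\varepsilon)^2\le\min(C,\varepsilon\mathcal G_T)^2\le C\varepsilon^q\mathcal G_T^q,
$$

which proves the upper bound.

For the lower bound, let $\rho$ attain $q^*$. Fix a small $\eta>0$ and let $T$ be the largest integer with $\varepsilon\rho^T\le\eta$. Some unit $e\in V_\rho$ survives $T$ steps with probability at least $c\,s(\rho)^T\ge c\,\varepsilon^{q^*}$.

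Take $d_0$ to be a fixed interior point of $\mathbb D$, and $d_k$ a fixed point whose active set is the one listed by $\sigma_k$. Set $\bar x_0=x_0+\varepsilon e$ and let all other noise vanish. If $e$ survives and $\eta$ is small enough, then $x_k+\varepsilon Z^ke$ is an admissible noise-free explanation of the data. An observer then errs by $\varepsilon|Z^Te|\ge c$. ∎

**Proof of Proposition 7.** Take $\rho\in\mathcal P$ and a unit $e\in V_\rho$, and put

$$
e_k=\varepsilon\Big(\sum_{j=1}^k\rho^{-j}\Big)Z^ke.
$$

Then $e_0=0$ and $He_k=0$. By (6), $|Ee_k-Ae_{k-1}|\le C\varepsilon$ and $|e_T|\ge c\varepsilon T$.

Choose $x$ as in Lemma A.3, so that $x+e$ has zero cost in (3). If no constraint is listed at times $T-N,\dots,T$, then for small $\varepsilon$ the trajectory $x+e$ satisfies all retained constraints. It is therefore the unique minimizer. Thus $\mathcal G_T\ge cT$ on an event whose probability is positive and does not depend on $T$. ∎
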